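# Randomized End-to-end Congestion Control Avoids Starvation with Vanishing Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Liu and Pan asked whether randomized flows that see only their own feedback can share a network as a central controller would. The main obstacle is the starvation theorem of Arun, Alizadeh and Balakrishnan: an efficient deterministic algorithm can be made arbitrarily unfair by any jitter larger than twice its own delay oscillation. We prove that randomization removes this obstacle, unless the jitter reacts to the traffic instantly. We give an algorithm, with no knowledge of the network, under which throughputs converge almost surely to the max-min fair allocation and queueing delays converge to zero. This holds on every feed-forward FIFO network, for any number of unsynchronized flows, and for adversarial jitter of any finite size and any positive reaction time. A finite-time version allows arrivals, departures, discrete packets and instantly reacting jitter. The queueing delay it needs is proportional to the instantly reacting part of the jitter and independent of the rest. This linear dependence is necessary.**

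## I. Introduction

Karp et al. [1] asked what end-to-end probing can achieve when several flows compete, and how much randomization helps. Huang, Liu and Pan [2] approached both questions through unknown games with bandit feedback. Their benchmark is a central controller that gives each of $N$ flows a rate of $C/N$ on a link of capacity $C$. They prove that, in synchronous rounds, their randomized algorithm approaches the set of correlated equilibria. This does not by itself imply fairness, high utilization or short queues. They observe fairness in experiments, and attribute the unfairness of CUBIC and BBR2 partly to determinism.

There is a strong reason to doubt that the benchmark can be met. A sender cannot tell queueing delay from *jitter*, the variable delay caused by ACK aggregation, scheduling and similar effects. Arun, Alizadeh and Balakrishnan [3] considered any deterministic algorithm that, on a jitter-free path, uses a constant fraction of the link and settles into a bounded delay range of width $\delta$. They proved that jitter of size $D>2\delta$ can make the throughput ratio of two such flows arbitrarily large. Later designs therefore create delay signals large enough to stand out from the jitter [4].

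We show that randomized senders do not need large signals. Our sender raises its rate slightly during very short pulses, placed at random times. Now and then it checks one bit: *was the most recently acknowledged data sent inside a pulse?* A pulse that does not fit into the spare capacity is stretched by a queue, which makes the answer more often "yes". The jitter decides which moment of the network's output the sender inspects. Unless it reacts on the time scale of the pulses, it must decide before the nearby pulses are drawn. It can therefore delay this signal, but it cannot bias it.

We turn this observation into an algorithm called *Stretched Pulses Under Randomization (SPUR)*. Our results are as follows.

- **Finite time (Theorem 1).** With high probability, SPUR keeps queues short, starves no flow under arrivals and departures, and reaches approximate max-min fairness. Its delay bound depends on the jitter only through the instantly reacting part.
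- **The central controller's allocation (Theorem 2).** A version with no inputs attains exact max-min fairness and zero queueing delay in the limit, under jitter of any finite size and any positive reaction time.
- **Necessity (Theorem 3).** Theorem 2 fails for every deterministic algorithm. It also fails for every randomized algorithm if the reaction time is zero.

Sec. II discusses earlier work, Sec. III gives the model, and Sec. IV describes SPUR. Sec. V presents the results and Sec. VI their limitations. The longer proofs are in the Appendix.

## II. Related Works

**Game-theoretic and Online Congestion Control:** The model of [1] has one flow and an adversary. PCC-Vivace [5] and LUC [2] treat several flows as learners in a game whose payoffs are functions of the current rates. Garg and Young [6] maximize weighted throughput on general networks from packet losses, with fixed latencies and no fairness guarantee. None of these analyses covers queues observed through adversarial jitter.

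**Starvation:** The closest works are [3] and FRCC [4], the first algorithm with a proved bound on unfairness under jitter. FRCC encodes the number of flows in the congestion signal and estimates the capacity separately. It targets worst-case jitter, against which queueing delays of the order of the jitter are unavoidable (see Theorem 3). Agarwal, Arun and Seshan [7] derive tradeoffs among robustness, multi-bottleneck fairness, congestion and the range of link rates, for algorithms that set their rate from statistics such as delay or loss. To our knowledge, no earlier algorithm is provably fair with queueing delays far below an adversarial jitter. Nor do we know one that is provably near max-min fair under such jitter on several bottlenecks without router support.

**Probing and Max-min Flow Control:** Several of our ingredients are known. Jaffe [8] proposed making each rate proportional to the smallest spare capacity on its route. Measurement tools infer spare capacity from the stretching of probes [9], including randomly timed ones [10]. BBR [11] probes with rate pulses, and PCC [12] uses randomized trials. A reaction delay is known to weaken a jammer in coding theory [13]. Our queue bounds are standard network calculus [14], and our potential is built from $\alpha$-fair utilities [15]. What is new is a one-bit test that jitter cannot bias, and the proof that unsynchronized flows using it control the whole network.

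## III. Model and Problem Formulation

### A. FIFO Networks with Jitter

Time is continuous and data is fluid. Corollary 2 treats packets. Each link $l$ is a work-conserving FIFO queue with an unbounded buffer and capacity $C_l\in[C_{\min},C_{\max}]$. The network is *feed-forward of depth $h$*: links have layers in $\{1,\dots,h\}$, and layers strictly increase along every route. Dumbbells and parking lots are examples. The queues start empty.

There are at most $N$ flows. Flow $n$ has a route $r_n$ and is active during an arbitrary time interval, fixed in advance. Let $N_l\ge1$ be the number of flows whose routes contain $l$. Data that flow $n$ sends at time $s$ leaves its last link at time $L_n(s)$, so its queueing delay is $L_n(s)-s$. As in [3], propagation and jitter are placed after the queues.

Let $\mathcal F_t$ be the entire history up to time $t$, including all coins tossed so far by the flows and the adversary. Coins that flows toss after $t$ are independent of $\mathcal F_t$. Data leaving at time $u$ is acknowledged, in order, at time
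$$\varphi_n\big(u+\beta_n(u)\big).$$
An adversary chooses both functions, subject to the following rules.

- **Slow jitter, of size $D$ and reaction time $\lambda$.** The function $\varphi_n$ is nondecreasing and $R_n\le\varphi_n(u)-u\le R_n+D$, where $R_n>0$ is the propagation time. The value $\varphi_n(u)$ is $\mathcal F_{u-\lambda}$-measurable.
- **Fast jitter, of size $\omega$.** The value $\beta_n(u)\in[0,\omega]$ is $\mathcal F_u$-measurable.

We make no statistical assumption on either part. Slow jitter includes timer-driven ACK aggregation and every release schedule that adapts to the traffic with a lag. Jitter with $\lambda=\infty$ and $\omega=0$ is fixed in advance, and we call it *oblivious*.

Fast jitter is the unrestricted adversary of [3]. Against a deterministic algorithm, the whole execution can be computed beforehand. Hence *the starvation theorem already holds for oblivious jitter*.

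### B. Problem Formulation

A flow sees only its own sending times and acknowledgments. Flows have no identifiers, shared coins or common time origin. We want them to reach the following benchmark while keeping queues short.

**Definition 1.** *A vector $x$ of rates for the active flows is $\epsilon$-fair if no link is overloaded and every flow $n$ has a link $l\in r_n$ such that*

- *the load on $l$ is at least $(1-2\epsilon)C_l$, and*
- *$x_k\le e^{9\epsilon}x_n$ for every active flow $k$ on $l$.*

The only $0$-fair vector is the max-min fair allocation $x^*$ [16, Sec. 6.5.2]. On a single link it is the equal split used as the benchmark in [2]. As $\epsilon\to0$, every limit point of $\epsilon$-fair vectors is $0$-fair, so these vectors converge uniformly to $x^*$.

## IV. The SPUR Algorithm

SPUR takes an accuracy $\epsilon\in(0,1/8]$, a delay target $\delta$, a horizon $T$ and a failure probability $\zeta$. It also takes the bounds $N,h,C_{\min},C_{\max}$ and a bound $B\ge\max_nR_n+D$. Theorem 2 removes all these inputs.

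TABLE I: Parameters of SPUR

| Parameter | Meaning |
|---|---|
| $\gamma=\epsilon^2/(256N)$ | Step size |
| $x_0=\gamma C_{\min}/(4N)$ | Initial rate |
| $b^\pm=\epsilon e^{\pm3\epsilon}$ | Relative pulse heights, both below $1/4$ |
| $\kappa=\epsilon^2/(16\cdot8^hN)$ | Resolution of the test |
| $\theta=\epsilon\kappa/(4^{h+4}N^4)$ | Duty cycle of the pulses |
| $\tau=\delta/(2^hN)$ and $\Gamma=\tau/\theta$ | Pulse length and frame length |
| $m=\lceil16\theta^{-1}\kappa^{-2}\ln(e+NT/(B\zeta))\rceil$ | Samples per test |
| $H=4mB$ | Round length |

Flow $n$ keeps a *base rate* $x_n$. Starting at its arrival, it divides time into frames of length $\Gamma$. At the beginning of each frame it draws a uniform point $z$ of that frame and declares $[z,z+\tau)$ a *pulse*. It sends at rate $(1+b)x_n$ on the union of its pulses, and at rate $x_n$ elsewhere. The height $b$ is set by Algorithm 1.

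**Algorithm 1** The SPUR algorithm

```
1: x ← x0
2: for each round do
3:     for b = b⁻, b⁺ do                // low test, then high test
4:         count ← 0
5:         repeat m times
6:             wait for time 2B
7:             if the latest acknowledged data was sent in a pulse
8:                 then count ← count + 1
9:         the test is "stretched" if count > mθ(1+2κ), else "clear"
10:    if the low test is stretched then x ← max(x0, x·exp(−γ))
11:    else if the high test is clear then x ← x·exp(γ)
```

We call Lines 10–11 an *update*. Rounds of different flows need not be aligned. Define the *slack* of link $l$ and the *target* of flow $n$ by
$$S_l=C_l-\sum_{\text{active }k:\ l\in r_k}x_k,\qquad y_n=\min_{l\in r_n}S_l/\epsilon .$$
The two tests move $x_n$ toward $y_n$. The condition $x_n=y_n$ is Jaffe's rule [8]. It is also the best-response condition in the game with utilities $x_n(\min_{l\in r_n}S_l)^\epsilon$. Thus SPUR performs better-response dynamics in a game whose payoffs the flows cannot observe.

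## V. Analytical Results

### A. Fairness and Delay Bounds

Put
$$K_1=\frac{16\cdot128^hN^2}{\epsilon^2},\qquad K_2=\frac{2^{14}\cdot16^hN^4}{\epsilon^3},\qquad M=\frac{4Nh}{\epsilon\gamma}\Big(\frac{C_{\max}}{x_0}\Big)^{(\ln h)/\epsilon}\ln\frac{C_{\max}}{\epsilon x_0}.$$

**Theorem 1.** *Suppose that every flow runs SPUR and that*
$$K_1\,\omega\le\delta\le\min(\lambda,B)/K_2.\tag{1}$$
*Then, with probability at least $1-\zeta$, the following hold throughout $[0,T]$.*

*(a) The base rates overload no link, and no data spends more than $\delta$ in queues.*

*(b) Every flow $n$ that has been active for $\lceil\gamma^{-1}\ln(C_{\max}/x_0)\rceil$ rounds has $x_n\ge\min_{l\in r_n}C_l/(24N_l)$.*

*(c) In every interval without arrivals or departures, the base rates are $\epsilon$-fair except during a total time of at most $(M+2)H$.*

*Proof Sketch.* As long as every link keeps a small reserve of slack, queues are short and drain quickly (Lemma 1). An isolated pulse is unchanged if it fits into the slack, and is stretched if it clearly does not (Lemma 2). The moment that a sample inspects is fixed before the nearby pulses are drawn. The probability of hitting a pulse is therefore nearly proportional to its stretched length, whatever the jitter does (Lemma 3). So the tests are reliable (Lemma 4), and reliable tests preserve the reserve (Lemma 5). Finally, every change of rate increases a bounded potential. The Appendix has the full proof. □

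The size $D$ of the slow jitter places no lower bound on $\delta$. When $\omega=0$, the delay $\delta$ can be arbitrarily small, and *the convergence time does not grow as $\delta$ shrinks*. By contrast, averaging a signal of size $\delta$ out of additive noise of size $D$ would take about $(D/\delta)^2$ samples.

At the other extreme, Theorem 1 covers the unrestricted adversary.

**Corollary 1.** *Under arbitrary adaptive jitter of size $\omega>0$, SPUR satisfies (a)–(c) with $\delta=K_1\omega$. On a single link this delay is $O(N^2\omega/\epsilon^2)$.*

*Proof.* Take $D=0$, $\lambda=\infty$ and $B\ge\max(\max_nR_n,K_2\delta)$. □

The result is also not an artifact of the fluid model. In the *packet model*, a flow emits a packet of size $p$ whenever the integral of its sending rate reaches a new multiple of $p$. Links store and forward whole packets.

**Corollary 2.** *If $(4N)^hp/x_0\le\delta/K_1$, then Theorem 1 holds in the packet model, with $2\delta$ in (a).*

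This condition holds on all sufficiently fast links, and it involves neither $D$ nor the propagation times. The proof is in the Appendix.

### B. Convergence to the Max-min Fair Allocation

**Theorem 2.** *There is a randomized end-to-end algorithm, with no inputs, that has the following property. Take any feed-forward network and any finite set of flows that arrive at arbitrary times and never leave. Let the jitter have $D<\infty$, $\lambda>0$ and $\omega=0$. Then, almost surely, for every flow $n$,*
$$\lim_{t\to\infty}\big(L_n(t)-t\big)=0\qquad\text{and}\qquad\lim_{t\to\infty}\frac{\text{data of flow }n\text{ delivered by time }t}{t}=x_n^*.$$
*This remains true with any finite initial backlog, and with each flow starting at any point of its schedule.*

*Proof.* Each flow proceeds in phases $j=1,2,\dots$ on its own clock. In phase $j$ it is silent for time $j^3$. It then runs SPUR from scratch for time $T_j=2^{j^2}$, with inputs
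$$N=h=B=C_{\max}=j,\quad C_{\min}=\tfrac1j,\quad\epsilon=\tfrac1{8j},\quad\delta=\tfrac1{jK_2},\quad T=2T_j,\quad\zeta=2^{-j}.$$
It *aborts*, and stays silent for the rest of the phase, if its base rate would exceed $j$ or if some of its data has been unacknowledged for longer than $j+1$. Below, implicit constants may depend on the instance.

Whenever a flow sends in phase $j$, it has $O(j^2)$ unacknowledged data, by the abort rule. The schedules of the flows differ by $O(1)$. So all flows are silent together for time $j^3-O(1)$ before the first of them starts run $j$. The backlog drains layer by layer and is acknowledged within time $O(j^2)$. Hence, for all large $j$, run $j$ starts with an empty network, whatever happened before.

For large $j$ the inputs are valid bounds and (1) holds. Apply Theorem 1, conditionally on the past, to run $j$ without the abort rule. If its conclusions hold, then by (a) no abort is triggered, so the actual run is the same. By the Borel–Cantelli lemma, almost surely they hold in all but finitely many phases. The first limit follows from (a).

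With these inputs, $M=\exp(O(j\ln^2j))$ and $H=\exp(O(j))$. By (c), all flows are active with $\frac1{8j}$-fair base rates during phase $j$, except for a time of
$$j^3+O(1)+(M+2)H=o(T_{j-1}).$$
Sending rates lie between $x_n$ and $(1+2\epsilon)x_n$. They are therefore $x_n^*+o(1)$ outside the exceptional time, and bounded within it by (a). So the average sending rate over $[0,t]$ tends to $x_n^*$. Since the queues vanish, so does the difference between data sent and data delivered. □

In the language of [3], this algorithm is almost surely delay-convergent with arbitrarily small oscillation. It is also fully efficient, and two flows on one link have limiting throughput ratio $1$. Under oblivious jitter, the first two properties force starvation on every deterministic algorithm.

### C. Necessity of Randomization and of a Reaction Time

The next result adapts the emulation argument of [3] to randomized algorithms.

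**Theorem 3.** *Fix any end-to-end algorithm and $T\le\infty$. For $i=1,2$, suppose that a flow alone on a jitter-free link of capacity $c_i$ and propagation time $R$ keeps its queueing delay at most $\delta$ up to time $T$, with probability at least $1-\zeta$. Let $C\ge c_1+c_2$ and $\delta':=\delta(c_1+c_2)/C<R$.*

*Let two flows share a link of capacity $C$ with propagation time $R-\delta'$. Then there is fast jitter of size $2\delta$ under which, with probability at least $1-2\zeta$, both send exactly as in such bounded-delay executions on their private links, up to time $T$. If the algorithm is deterministic, oblivious jitter of size $2\delta$ suffices.*

*Proof.* Couple the private and shared executions by using the same coins, and suppose both private delay bounds hold. Let $Q_i$ be the private backlogs. Let $Q$ be the backlog when the two private sending processes are fed into the shared link. A backlog is the supremum, over intervals ending now, of arrivals minus available service. Hence $Q\le Q_1+Q_2\le\delta'C$.

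Give the data that flow $i$ sends at time $s$ the jitter
$$\delta'+Q_i(s)/c_i-Q(s)/C\in[0,2\delta].$$
This is computable from the history up to $s$. The acknowledgment then arrives at time $s+Q_i(s)/c_i+R$, as on the private link, and in particular in order. Induction over intervals of length $R-\delta'$ shows that the executions coincide. Without coins, the jitter is a fixed function of time. □

In this execution flow 1 sends at most $c_1(t+\delta)$ by time $t$, however large its fair share $C/2$ is. Taking $C=c_1+c_2$ with $c_2\gg c_1$ shows that (a) and (b) are in general incompatible when $\delta\le\omega/2$. So the linear dependence on $\omega$ in (1) is necessary.

Next, a queueing delay that vanishes almost surely is bounded by some $\delta$ with probability $1-\zeta$. Taking $T=\infty$ and $C$ large shows that Theorem 2 fails for every algorithm if $\lambda=0$. It also fails for every deterministic algorithm, even if $\lambda=\infty$.

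### D. Time and Space Complexity

A flow does constant work per frame and per sample. It stores a constant number of variables, and one bit for each unacknowledged packet. A round lasts
$$H=O\big(2^{11h}N^7\epsilon^{-7}\,B\,\ln(e+NT/(B\zeta))\big).$$
The linear dependence on $B$ is unavoidable, since feedback may take that long. For fixed depth, the time in (b) is polynomial in $N$, $1/\epsilon$ and $\ln(C_{\max}/C_{\min})$. The same holds for (c) on a single link. On deeper networks, the bound in (c) is polynomial in $N$ and $C_{\max}/C_{\min}$ for fixed $h$ and $\epsilon$.

## VI. Conclusion

Randomized flows can reach the allocation of a central controller with vanishing queues, under jitter that defeats every deterministic algorithm. Only jitter that reacts faster than the sender randomizes has to be paid for with queueing delay.

These are possibility results. The constants are far too large for deployment, and we report no experiments. We assume fixed capacities and feed-forward routes, with propagation and jitter after the queues. We also assume that every flow follows the algorithm. Removing these assumptions, and making (c) polynomial in $h$ and $1/\epsilon$, remain open.

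## Appendix

Condition (1) is equivalent to
$$\omega\le\kappa\tau/8^h\qquad\text{and}\qquad4\Gamma\le\min(\lambda,B).\tag{2}$$
Let $g_l=\epsilon C_l/(16N_l)$ and $W=16N\delta/\epsilon$. The system is *safe* at a given time if $S_l\ge g_l$ for all $l$. Base rates are taken to be right-continuous. While flow $n$ is active, $L_n$ is continuous and strictly increasing, because its sending rate is positive and all rates are finite.

We use the following *layer bound* twice. Suppose that, for each link $l$ of layer $j$, the flows using $l$ send at most $C_l(\ell+w_j)$ in every interval of length $\ell$. Define
$$d_0=0,\qquad d_j=2d_{j-1}+w_j.\tag{3}$$
Then a link $l$ of layer $j$ has backlog at most $C_l(d_{j-1}+w_j)$, and no data spends more than $d_j$ in layers $1,\dots,j$. Indeed, by induction, the data reaching $l$ in an interval of length $\ell$ was sent in an interval of length $\ell+d_{j-1}$. It therefore exceeds $C_l\ell$ by at most $C_l(d_{j-1}+w_j)$.

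**Lemma 1.** *Suppose the system is safe before time $t$. Then the following hold up to time $t$.*

*(i) A link $l$ of layer $j$ has backlog at most $2^{j-1}N\tau C_l$, and no data spends more than $\delta$ in queues.*

*(ii) If no flow is in a pulse during $[u-W,u)$, then all queues are empty at time $u$.*

*Proof.* We may assume that nothing is sent after $t$. The pulses of one flow cover at most $\theta\ell+3\tau$ of an interval of length $\ell$. Each flow on $l$ adds a rate of at most $C_l/4$ during its pulses. Since $N\theta C_l/4\le g_l$, the flows using $l$ send at most
$$(C_l-g_l)\ell+\tfrac14NC_l(\theta\ell+3\tau)\le C_l(\ell+N\tau).$$
With $w_j=N\tau$, (3) gives $d_j=(2^j-1)N\tau$. This proves (i).

For (ii), once the earlier layers are empty, a link of layer $j$ receives data at rate at most $C_l-g_l$. It empties within time $2^{j-1}N\tau\cdot16N/\epsilon$ and then stays empty. These times sum to at most $W$. □

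Now consider an *isolated pulse*. The base rates are constant and safe, and the network is empty up to time $0$. The only pulse is $[0,\tau)$, during which flow $n$ adds the rate $a=bx_n$. Let $\psi$ denote $L_n$ in this experiment. We distinguish two cases:

- **(F)** The pulse fits: $a\le S_l$ for all $l\in r_n$.
- **(O)** The pulse overflows: $a\ge e^\epsilon S_l$ for some $l\in r_n$.

**Lemma 2.** *In case (F), $\psi$ is the identity. In case (O), $\psi(\tau-\omega)-\psi(\omega)-\omega\ge(1+4\kappa)\tau$.*

*Proof.* In case (F) no queue forms. In case (O), put $\xi_j=8^j\kappa$. The overflowing link satisfies $a-S_l\ge\epsilon g_l\ge\xi_hC_l$. So there is a first link $l$ on $r_n$ with $a-S_l\ge\xi_jC_l$, where $j$ is the layer of $l$.

By the choice of $l$, the layer bound applies to the layers $i<j$ with $w_i=\xi_i\tau$. Induction in (3) gives $d_i\le\frac43\xi_i\tau$, so $d:=d_{j-1}\le\xi_j\tau/6$.

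Put $\tau'=\tau-\omega$, and consider the data that $n$ sends at time $\tau'$. At link $l$ it is behind everything that $n$ sent in $[0,\tau']$. It is also behind everything that the other flows of $l$ sent in $[0,\tau'-d]$. This amounts to at least $C_l((1+\xi_j)\tau'-d)$, none of which is served before time $0$. Since $\xi_j\ge8\kappa$,
$$\psi(\tau')\ge\tau'+\xi_j(\tau'-\tau/6)\ge\tau-\omega+5\kappa\tau.$$

Next, data that reaches any link $l'$ at a time $u>0$ finds a backlog of at most $2C_{l'}u$, since this bounds all that the flows of $l'$ sent in $[0,u]$. It therefore leaves that link by time $3u$. Hence $\psi(\omega)\le3^h\omega$. By (2), $(3^h+2)\omega\le\kappa\tau$, and the claim follows. □

A sample taken at time $t$ is *regular* if no flow arrives, departs or updates during $(t-2B,t)$. These event times are fixed in advance. Each test has at most $3N$ irregular samples. Let $Z=1$ if the sample is counted in Line 8, and $Z=0$ otherwise.

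**Lemma 3.** *Let flow $n$ take a regular sample at time $t$, and suppose the system is safe up to and including time $t-2B$. For the base rates and pulse height then in force,*
$$\mathbf P(Z=1\mid\mathcal F_{t-2B})\le\theta(1+\kappa)\ \text{ in case (F)},\qquad\mathbf P(Z=1\mid\mathcal F_{t-2B})\ge\theta(1+3\kappa)\ \text{ in case (O)}.$$

*Proof.* By regularity, the system is safe before $t$.

*Step 1: the inspected moment.* Let $v=\sup\{u:\varphi_n(u)\le t\}$, so that $t-B\le v\le t$. Data that left the network before $v-\omega$ is acknowledged by time $t$, and data that left after $v$ is not. Hence the sending time $\sigma$ of the latest acknowledged data satisfies
$$L_n^{-1}(v-\omega)-\omega\le\sigma\le L_n^{-1}(v)+\omega.\tag{4}$$
The outer terms $\pm\omega$ are needed only for Corollary 2. By Lemma 1, $\sigma\in[v-\delta-2\omega,v+\omega]$. Define
$$J=[v-\delta-2\tau,\ v+\tau],\qquad I=[v-\delta-3\tau-W,\ v+\tau].$$
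Then $Z=1$ requires a pulse of $n$ that starts in $J$. Also $|J|\le3\delta$ and $|I|\le2W\le\Gamma$, so $I$ begins after $t-2B$.

*Step 2: the nearby pulses are fresh.* Let $\rho=(\lfloor v/\Gamma\rfloor-3)\Gamma$. The event $\lfloor v/\Gamma\rfloor=k$, and the value of $v$ on this event, are determined by the values $\varphi_n(u)$ with $u<(k+1)\Gamma$. By (2), these values are $\mathcal F_{(k-3)\Gamma}$-measurable. So $\rho$ is a stopping time, $v$ is $\mathcal F_\rho$-measurable, and $t-2B<\rho\le v-3\Gamma$.

Every frame that meets $I$ begins after $\rho$. We condition on $\mathcal F_\rho$ for the rest of the proof. Then $v$ is fixed, and the pulse starts in these frames are independent and uniform. In a subinterval of $I$ of length $\ell$, the expected number of pulse starts of any one flow is at most $\ell/\Gamma$. Equality holds if that flow is active throughout the subinterval.

*Step 3: interference is rare.* Let $X$ count the ordered pairs of distinct pulses in which the first belongs to $n$ and starts in $J$, and the second belongs to any flow and starts in $I$. By independence,
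$$\mathbf EX\le\frac{N|J||I|}{\Gamma^2}\le\frac{96\cdot4^hN^4\theta^2}{\epsilon}\le\frac{\theta\kappa}2.\tag{5}$$

Suppose that $X=0$ and that a pulse of $n$ starts at $z\in J$. No other pulse starts in $I$, so by Lemma 1(ii) the network is empty at the left end of $J$. From then until $v$, it evolves as for an isolated pulse at $z$. Thus (4) becomes
$$\psi^{-1}(v-z-\omega)-\omega\le\sigma-z\le\psi^{-1}(v-z)+\omega.\tag{6}$$
Moreover, $Z=1$ exactly when $0\le\sigma-z<\tau$.

*Step 4: counting.* In case (F), let $Y$ count the pulses of $n$ that start in $[v-\tau-2\omega,v+\omega]$. By (6) and Lemma 2, $Z\le Y+X$. Since $\mathbf EY\le(\tau+3\omega)/\Gamma\le\theta(1+\kappa/2)$, the first bound follows from (5).

In case (O), let $Y$ count the pulses of $n$ whose start $z$ satisfies
$$\psi(\omega)+\omega\le v-z<\psi(\tau-\omega).$$
These starts lie in $J$, because $\psi(\tau-\omega)\le\tau+\delta$ by Lemma 1. By Lemma 2, $\mathbf EY\ge\theta(1+4\kappa)$. If $X=0$, then $Y\le1$, and (6) gives $Z\ge Y$. If $X\ge1$, then $Y\le X$, because $X\ge Y(Y-1)$. So $Z\ge Y-X$ always, and the second bound follows from (5). □

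Call a test *wrong* if it is stretched although (F) holds throughout it, or clear although (O) holds throughout it.

**Lemma 4.** *With probability at least $1-\zeta$, the following holds for every test that ends by time $T$: if the system is safe before the test ends, then the test is not wrong.*

*Proof.* Fix a test. Each sample is determined by the time it is taken, and samples are $2B$ apart. Modify the samples by replacing one with $0$ whenever the hypotheses of Lemma 3 for case (F) fail. Each modified sample has conditional mean at most $\theta(1+\kappa)$. So their sum is stochastically dominated by a binomial variable with these parameters.

If safety and (F) hold throughout, at most $3N\le m\theta\kappa/2$ samples are modified. A stretched verdict then forces the modified sum above $m\theta(1+\frac32\kappa)$. By the Chernoff bound, this has probability at most $\exp(-m\theta\kappa^2/16)$.

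For (O), replace samples with $1$ instead. The conditional means are then at least $\theta(1+3\kappa)$. A wrong verdict forces the modified sum to be at most $m\theta(1+\frac52\kappa)$, and the same bound applies.

The state at the start of a test determines which of the two errors is possible. At most $NT/B$ tests end by time $T$, so a union bound finishes the proof. □

From now on, assume that the event of Lemma 4 holds.

**Lemma 5.** *The system is safe throughout $[0,T]$.*

*Proof.* Let $t\le T$ be the first unsafe time, with $S_l(t)<g_l$. No test that ends by time $t$ is wrong. Within time $H$ after a safe moment, the load on $l$ grows by at most $(e^\gamma-1)C_l+Nx_0\le2\gamma C_l$. Hence
$$S_l(u)<g_l+4\gamma C_l\le2g_l\qquad\text{for all }u\in[t-2H,t].$$

Call a flow on $l$ *large* if its base rate at time $t-H$ is at least $C_l/(4N_l)$. The other flows then carry at most $C_l/4$ in total. Since $2g_l\le C_l/64$, the large flows carry more than $0.7\,C_l$.

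Each large flow either departs during $(t-H,t]$ or updates exactly once in that interval. In the second case, the round just completed lies in $[t-2H,t]$, and its low test has
$$b^-x_n\ge4e^{-3\epsilon}g_l\ge2e^\epsilon g_l>e^\epsilon S_l.$$
So that test is stretched, and the rate is multiplied by $e^{-\gamma}$. The floor $x_0$ is too small to matter here.

The load on $l$ therefore changes between $t-H$ and $t$ by at most
$$-0.7(1-e^{-\gamma})C_l+\tfrac14(e^\gamma-1)C_l+\tfrac14\gamma C_l<0,$$
where the last term accounts for arrivals. Thus $S_l(t-H)<S_l(t)<g_l$, which contradicts the choice of $t$. □

*Proof of Theorem 1.* By Lemmas 4 and 5, the system is safe and no test is wrong up to time $T$. Part (a) follows from Lemma 1.

**Part (b).** Let $\underline y=\min_{l\in r_n}C_l/(16N_l)$, so that $y_n\ge\underline y$ at all times. While $x_n\le e^{-3\epsilon}\underline y$, both pulses fit, and the rate grows by the factor $e^\gamma$ in each round. A decrease requires that the low pulse fail to fit at some moment, hence that $x_n>e^{3\epsilon}\underline y$. So a decrease leaves the rate above $\underline y$, and the floor $x_0$ never binds. The rate therefore reaches $e^{-3\epsilon}\underline y\ge\frac23\underline y$ within the stated number of rounds, and stays at or above this value.

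**Part (c).** Let the interval begin at $t_0$, and consider an update of flow $n$ in it at a time $t\ge t_0+H$. We carry out simultaneous updates one at a time, and view each as a continuous motion of one coordinate.

Consider all states from time $t-H$ through these motions. Each flow updates at most once, so the values of $S_l$ in any two of these states differ by at most $2\gamma C_l\le\epsilon g_l/8$. The first state is safe, so these values agree up to a factor $e^{\epsilon/4}$. The rate $x_n$ varies by a factor of at most $e^\gamma\le e^{\epsilon/4}$. Since no test is wrong, the following hold in all these states:
$$\begin{aligned}&\text{low test stretched}\ \Rightarrow\ x_n>e^{\epsilon}y_n,&&\text{low test clear}\ \Rightarrow\ x_n<e^{5\epsilon}y_n,\\&\text{high test clear}\ \Rightarrow\ x_n<e^{-\epsilon}y_n,&&\text{high test stretched}\ \Rightarrow\ x_n>e^{-4\epsilon}y_n.\end{aligned}\tag{7}$$

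Let $\alpha=1+(\ln h)/\epsilon$, and let $f$ satisfy $f'(x)=x^{-\alpha}$. Summing over the active flows and the links they use, define
$$\Phi=\sum_nf(x_n)+\epsilon\sum_lf(S_l/\epsilon),\qquad\text{so that}\qquad\frac{\partial\Phi}{\partial x_n}=x_n^{-\alpha}-\sum_{l\in r_n}(S_l/\epsilon)^{-\alpha}.$$
During an increase, (7) shows that the last sum is at most $he^{-\alpha\epsilon}x_n^{-\alpha}=e^{-\epsilon}x_n^{-\alpha}$. During a decrease, it is at least $y_n^{-\alpha}\ge e^\epsilon x_n^{-\alpha}$. Each move changes $\ln x_n$ by $\gamma$, and $x_n\le C_{\max}$. So each move raises $\Phi$ by at least $\frac12\epsilon\gamma C_{\max}^{1-\alpha}$.

All arguments of $f$ lie in $[x_0,C_{\max}/\epsilon]$, and the coefficients in $\Phi$ sum to at most $2Nh$. So $\Phi$ varies by at most $2Nh\,x_0^{1-\alpha}\ln(C_{\max}/(\epsilon x_0))$. The interval therefore contains at most $M$ moves from time $t_0+H$ on.

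Now take a time $t\ge t_0+2H$ in the interval with no move in $(t-H,t]$. This excludes a total time of at most $(M+2)H$. During $(t-H,t]$, every active flow updated and kept its rate, so its low test was clear and its high test was stretched. By (7),
$$e^{-4\epsilon}y_k<x_k<e^{5\epsilon}y_k\qquad\text{for every active flow }k.$$
Given $n$, choose $l\in r_n$ with $S_l=\epsilon y_n$. Then $S_l<\epsilon e^{4\epsilon}x_n\le2\epsilon C_l$. Every active flow $k$ on $l$ has $y_k\le y_n$, so $x_k<e^{5\epsilon}y_n<e^{9\epsilon}x_n$. The base rates are therefore $\epsilon$-fair. □

*Proof of Corollary 2.* Since $\omega$ is only an upper bound, we may take $\omega=\delta/K_1$. Alongside the packet network, run a fluid network fed with the same sending rates. We claim that, after $j$ layers, the cumulative traffic of each flow differs between the two networks by at most $(4N)^jp$. This is true for $j=0$.

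Suppose the cumulative arrivals of each flow at a link differ by at most $\eta\ge p$. Write $A_k$ for the fluid arrivals of flow $k$, and $A$ for their sum. The work done by time $t$ is the infimum, over $s\le t$, of the arrivals before $s$ plus $C_l(t-s)$. So it differs between the networks by at most $N\eta$. The total departures, counting only whole packets, differ by at most $N\eta+p$.

By FIFO, there is a time $s$ such that the fluid departures of each flow $k$ equal $A_k(s)$. There is also a time $s'$ such that the departed packets include all that arrived before $s'$ and none that arrived after it. As $A_k$ is continuous, the packet departures of flow $k$ are within $\eta$ of $A_k(s')$. All the $A_k$ are nondecreasing, so
$$|A_k(s)-A_k(s')|\le|A(s)-A(s')|\le2N\eta+p.$$
The departures of flow $k$ thus differ by at most $2N\eta+p+\eta\le4N\eta$. This proves the claim.

Flow $n$ always sends at rate at least $x_0$. Hence the last of its packets to leave by time $u$ was emitted within $(4N)^hp/x_0\le\omega$ of the fluid time $L_n^{-1}(u)$. This gives (4), which is the only property of the feedback used above. So Lemmas 1–5 and Theorem 1 hold for the base rates and the fluid network.

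Finally, at each link the packet backlog exceeds the fluid backlog by at most $2N\eta\le(4N)^hp\le\omega C_l$. By Lemma 1(i), a packet spends at most $\delta+h\omega\le2\delta$ in the network. □
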